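# Magnitude Pruning Learns Sparse Features up to Generative Exponent Two, and No Further

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual way to prune a neural network is to train it densely and then delete its smallest weights. We determine when this finds the relevant inputs of a Gaussian single-index model with an $s$-sparse direction in $\mathbb R^d$, given $n\ll d$ samples. Up to logarithmic factors, the answer depends only on the generative exponent $k$. For $k=1$ the threshold is $n\approx s$. For $k=2$, the sample size and the *width* must both exceed $s^2$, although the target is a single neuron. For $k\ge3$, magnitude pruning is no better than random pruning, even on problems that other methods solve with $\mathrm{polylog}(d)$ samples.

The lower bounds are unconditional. They hold for every rotation-equivariant training procedure, whatever its depth, loss or running time. The upper bounds are attained by gradient descent on the squared loss of a two-layer network, with no sparsity penalty. A constant number of rounds of the same procedure learns every sparse polynomial multi-index model from $\tilde O(s^2)$ samples.

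## 1 Introduction

Pruning a trained network by weight magnitude often preserves its accuracy and sometimes improves it [HPTD15, FC19]. Vural and Erdogdu [VE24] proposed sparse index models as a setting in which to explain the improvement. For a direction of effective sparsity $s$ and a polynomial link of information exponent $k^\star$, their pruned network learns from $\tilde O(s^{k^\star})$ samples. For $s\le\sqrt d$, this matches their correlational statistical query (CSQ) lower bound.

Their mask is built before training, by probing gradients at $d$ specially chosen weight vectors. Their lower bound, as they note, does not formally apply to gradient descent. This leaves open the question for the procedure used in practice:

> *When do the weight magnitudes of a trained dense network reveal the relevant features?*

We answer it for $n\le d/\mathrm{polylog}(d)$, where dense training cannot generalize. The table gives the thresholds for a first layer of width $m$, up to logarithmic factors.

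| Generative exponent | Magnitude pruning can succeed if and only if |
|---|---|
| $k=1$ | $n\gtrsim s$ |
| $k=2$ | $n\gtrsim s^2$ and $m\gtrsim s^2$ |
| $k\ge3$ | never |

Our contributions are the following.

- Theorem 3.1 proves necessity in all three rows, with no query model or hardness conjecture. The second row is a polynomial overparameterization requirement caused by pruning alone. The third row is a barrier specific to magnitudes, since $\tilde O(s^k)$ samples suffice for other methods.
- Theorem 5.1 proves sufficiency. Gradient descent memorizes the sample and has trivial test performance, yet one pruning step exposes the true direction. Polynomial links have $k\le2$, so the rate $s^{k^\star}$ of [VE24] becomes $s$ or $s^2$.
- Theorem 5.2 extends the $s^2$ rate to all polynomial multi-index models, without the non-degeneracy assumption of [VE24].

### 1.1 Related Work

**Theory of pruning.** Strong lottery ticket theorems show that good subnetworks exist [MYSS20]. Kumar, Luo and Sellke [KLS24] give barriers to pruning at initialization. The closest analysis of pruning *after* training is by Chang et al. [CLOT21]. They characterize it for linear least squares, give predictions for random features, and show that overparameterization can help. We treat trained nonlinear networks and prove that overparameterization can be necessary.

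**Sparse index models.** The generative exponent was introduced in [DPLB24] and extended to several indices in [DLB25]. For $s=o(\sqrt d)$, Chen et al. [CWL+25] attain $\tilde O(s^k)$ samples with a matching statistical query bound. Their algorithm builds sparsity into training through sparse perturbations and projections. The rates $s$ and $s^2$ for single-index models are therefore known for special-purpose methods. What is new is that dense training followed by magnitude pruning attains them, cannot improve on them, and fails beyond $k=2$.

**Reusing data.** Repeated gradient steps on the same data transform the labels and escape CSQ bounds [DTA+24, LOSW24, ADK+24]. Those works use $n\gtrsim d$. We use the same effect when $n\ll d$, where samples are nearly orthogonal and the dynamics decouple, in the spirit of [BPF22]. The resulting scores resemble inverse regression [Li91] and diagonal thresholding [JL09]. Our multi-index rounds borrow the filtering idea of Chen and Meka [CM20].

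**Lower bounds beyond queries.** Averaging over rotations is a classical way to show that equivariant learners cannot exploit sparsity [Ng04, WKJA24]. It does not by itself cover pruning, which breaks the symmetry. Barzilai and Shamir [BS26] prove lower bounds for one-pass SGD without a query model. Our posterior estimate uses the Gaussian decoupling of Bauerschmidt and Bodineau [BB19].

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. The vector $v|_J$ is $v$ with the entries outside $J$ set to zero. Limits are taken as $d\to\infty$, and $O_P,o_P$ denote orders in probability. Constants $C,c$ do not depend on $d$ and may change between lines.

**Statistical model.** The input is $x\sim\mathcal N(0,I_d)$. The label $y$ depends on $x$ only through $z=V^\top x$, where $V\in\mathbb R^{d\times r}$ has orthonormal columns. The law of $(z,y)$ is fixed. For $r=1$ we write $V=v$.

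The data $\mathcal D$ consist of $X\in\mathbb R^{n\times d}$ and its labels. We set
$$G=XX^\top/d,\qquad X^\dagger=X^\top(XX^\top)^{-1},\qquad \Pi=X^\dagger X .$$
Sparsity is measured by $\mathrm{tail}_M(V)=\min_{|I|=M}\sum_{i\notin I}\|V_{i*}\|^2$. The soft sparsity condition $\|V\|_{2,q}^q=O(s^{1-q/2})$ of [VE24] gives $\mathrm{tail}_M(V)\to0$ for $M=\lceil s\log d\rceil$.

**Definition 2.1 (Generative exponent [DPLB24]).** Let $r=1$ and let $\mathrm{He}_j$ be the orthonormal Hermite polynomials. Put $\zeta_j(y)=\mathbb E[\mathrm{He}_j(z)\mid y]$ and $\lambda_j^2=\mathbb E\zeta_j^2\le1$. The generative exponent is $k=\min\{j\ge1:\lambda_j>0\}$.

A nonconstant polynomial link has $k=2$ if it is even and $k=1$ otherwise. The link $z^2e^{-z^2}$ has $k=4$ [DPLB24].

**Definition 2.2 (Training and pruning).** A randomized map from data to $W\in\mathbb R^{m\times d}$ is an *equivariant training procedure* if, for every orthogonal $Q$, replacing $X$ by $XQ$ replaces $W$ by $WQ$ in law. A random, data-dependent function $F$ on the unit sphere is an *equivariant score* if the same replacement turns $F(\cdot)$ into $F(Q\,\cdot)$ in law.

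Pruning by $F$ keeps the set $J$ of the $M$ inputs with largest $F(e_i)$, with ties broken at random. *Magnitude pruning* uses $F(e)=\|We\|$, the norm of the weights leaving an input.

Gradient descent and SGD are equivariant for any network whose first layer $W$ is fully connected and has isotropic Gaussian initialization. This holds for any loss and any number of epochs, with or without momentum and weight decay.

## 3 Limitations of Magnitude Pruning: Unconditional Lower Bounds

A uniformly random mask has $\mathbb E\|v|_J\|^2=M/d$. The next theorem gives three regimes in which training does no better.

**Theorem 3.1.** *Let $v$ have $s=o(d)$ nonzero entries, each of magnitude $s^{-1/2}$, and let $n\le d/\log^3d$. For every $M$,*
$$\mathbb E\|v|_J\|^2\le M/d+o(1)$$
*in each of the following cases.*

*(a) $n=o(s^k)$, and $J$ is chosen by any equivariant score.*

*(b) $k\ge2$, $m=o(s^2/\log^2d)$, and $J$ is chosen by magnitude after any equivariant training.*

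*(c) $k\ge3$, $s/\log d\to\infty$, and $J$ is chosen by magnitude after any equivariant training, at any width.*

If $M=o(d)$, the retained inputs are then asymptotically independent of the label, so retraining cannot help. An iterative schedule that begins by removing a fixed fraction of the inputs loses that fraction of the signal in its first round.

Each row of $W$ is itself an equivariant output of width one. So for $k\ge2$ and $s\gg\log d$, part (b) shows that keeping the $M$ largest weights *of each neuron* fails at every width. The signal appears only when magnitudes are pooled over about $s^2$ neurons.

For $s=\log^2d$, part (c) exhibits problems that can be learned from $\mathrm{polylog}(d)$ samples [CWL+25], on which magnitude pruning fails with $d/\log^3d$ samples. The restriction on $n$ is necessary up to logarithms, because exhaustive search finds $v$ equivariantly from about $d$ samples [DPLB24].

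## 4 Training Procedure: Pruning after Memorization

We train the first layer of
$$\hat y(x;W)=\frac1m\sum_{j=1}^m a_j\phi(\langle W_{j*},x\rangle+b_j),\qquad R_n(W)=\frac1{2n}\sum_{\mu=1}^n(\hat y(x_\mu;W)-y_\mu)^2 .$$
The parameters $a_j,b_j$ are drawn independently and frozen. We use two networks.

- $\mathsf N_1$: $\phi(h)=\log(1+e^h)$, with $a_j\sim\mathrm{Unif}\{\pm1\}$ and $b_j\sim\mathcal N(0,1)$.
- $\mathsf N_2$: $\phi(h)=h^2/(1+h^2)$, with $a_j\sim\mathrm{Unif}\{\pm2B\}$ and $b_j=0$.

The even activation of $\mathsf N_2$ removes first-order terms, as the even-odd decomposition does in [VE24].

**Algorithm 1 (Train and prune).**

1. Draw $W^{\rm init}$ with independent $\mathcal N(0,1/d)$ entries. Set $W^{(0)}=W^{\rm init}(\Pi+\omega(I-\Pi))$, where $\omega\in\{0,1\}$.
2. For $t<T$, set $W^{(t+1)}=W^{(t)}-\frac{\eta mn}{d}\nabla R_n(W^{(t)})$. Let $W=W^{(T)}$.
3. Let $J$ index the $M$ columns of $W$ with largest norm, and set the other columns to zero.
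4. Return $J$ and the top right singular vector $\hat v$ of the pruned matrix.

The choice $\omega=1$ is the standard initialization. The choice $\omega=0$ drops its component orthogonal to the data, which gradient descent never reads or changes.

**Intuition.** When $n\ll d$, the network fits each sample almost separately. The preactivation $H_{j\mu}$ of neuron $j$ on sample $\mu$ becomes a nonlinear function of $y_\mu$. For $\omega=0$,
$$\|We_i\|^2\approx\frac1{d^2}\sum_j\Big(\sum_\mu H_{j\mu}x_{\mu i}\Big)^2 .$$
In $\mathsf N_1$, the inner sum correlates $x_i$ with a transformed label. Its signal is $n/\sqrt s$ and its noise is $\sqrt n$.

In $\mathsf N_2$, the $H_{j\mu}$ have random signs, so the score behaves like $\sum_\mu\psi(y_\mu)x_{\mu i}^2$. Here $\psi(y)$ measures the weight spent on memorizing the label $y$. A relevant input gains a relative amount $1/s$, against relative noise $n^{-1/2}+m^{-1/2}$.

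## 5 Main Results

For the network $\mathsf N_k$, $k\in\{1,2\}$, we require
$$M^k\log^Cd\le n\le\frac d{\log^Cd},\qquad m\ge\Big[M^{2(k-1)}+\omega\Big(\frac{Md}{n^{3-k}}\Big)^2\Big]\log^Cd.\tag{$\star_k$}$$

A *polynomial model* is $y=\sigma^*(z)+\epsilon$, where the polynomial $\sigma^*$ is not constant along any direction of $\mathbb R^r$. The noise $\epsilon$ is independent, symmetric and sub-Gaussian, and may be zero. The condition on $\sigma^*$ only says that $r$ is minimal.

### 5.1 Learning Sparse Single-index Models with Magnitude Pruning

**Theorem 5.1.** *Let $r=1$ and $\mathrm{tail}_M(v)\to0$. Consider any of the following cases.*

*(i) $k=1$, and $\mathbb P(|y|>t)\le Ce^{-t^c}$.*

*(ii) $k=2$, and the model is polynomial.*

*(iii) $k=2$, the model is arbitrary, and each label is replaced by $\mathbf 1\{\zeta_2(y)>0\}$.*

*For every $\varepsilon>0$ there are constants $\eta,T,B,C$, depending only on $\varepsilon$ and the law of $(z,y)$, with the following property. Under $(\star_k)$, Algorithm 1 with $\mathsf N_k$ has $R_n(W)\le\varepsilon$ with probability $1-o(1)$, and*
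$$\|v|_J\|\to1,\qquad|\langle\hat v,v\rangle|\to1\qquad\text{in probability.}$$

The tail condition in (i) can always be enforced by replacing $y$ with $\tanh y$. With $M=s$ and $\omega=0$, Theorems 3.1 and 5.1 prove the table in Section 1. Standard initialization attains the same sample sizes at the larger width in $(\star_k)$. Before pruning, the network predicts asymptotically no better than a constant (Appendix A.5).

### 5.2 Learning Sparse Multi-index Models with Magnitude Pruning

We run $r$ rounds, starting from an empty matrix $U$. Each round draws fresh samples until $n$ of them satisfy $\|U^\top x\|\le1$. It applies Algorithm 1 with $\mathsf N_2$ to these $n$ samples and appends $\hat v$ to $U$. We call this Algorithm $1^+$.

**Theorem 5.2.** *Consider any polynomial model with $\mathrm{tail}_M(V)\to0$, and let $\varepsilon>0$. There are constants $(\eta_\ell,T_\ell,B_\ell)_{\ell\le r}$ and $C$ such that the following holds under $(\star_2)$. With probability $1-o(1)$, Algorithm $1^+$ uses $O(n)$ samples and returns $U$ with*
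$$\min_{O\text{ orthogonal}}\|U-VO\|_F\le\varepsilon .$$

The target is then within $O(\varepsilon)$ in $L^2$ of a polynomial in the $r$ features $U^\top x$. Estimating its finitely many Hermite coefficients on $n$ fresh samples gives excess risk $O(\varepsilon^2)+o_P(1)$.

The theorem covers the hard instances $\sum_j\mathrm{He}_{k^\star}(z_j)$, $k^\star\ge2$, of [VE24]. There is no conflict with their lower bound, because gradient descent on reused data is not a CSQ algorithm.

## 6 Technicalities Around Magnitude Pruning

**First technical difficulty.** For $k=2$, a relevant column exceeds the others by a relative amount $1/s$. The error made in decoupling the samples is about $\sqrt{n/d}$, which can be much larger. Equivariance resolves this. The error has a uniformly random orientation in the orthogonal complement of $V$, so it is spread evenly over the inputs (Lemma B.1). It then suffices to estimate a few rotation-invariant quantities to relative accuracy $o(1)$.

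**Second technical difficulty.** In parts (b) and (c) of Theorem 3.1, the data may well determine the support. The loss occurs because magnitudes are the diagonal of a quadratic form that was computed without knowing the basis. We therefore control all quadratic forms in $v$ under the posterior of the *uniform* prior. This posterior is dominated by a weakly interacting spin system, whose variances we can bound (Proposition A.3).

## 7 Discussion

Magnitude pruning can extract features from a network that has only memorized its data. It detects first- and second-order dependence between inputs and labels, and second-order dependence requires a wide layer. Several questions remain.

- For $k=2$, our upper bound uses an even activation, and non-polynomial links need a link-dependent relabeling. We do not prove it for ReLU networks.
- The optimal sample size and width are attained together for $\omega=0$. We do not know whether the extra width for $\omega=1$ is necessary.
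- Theorem 3.1 does not cover coordinate-wise optimizers such as Adam, regrowth, or later pruning rounds on the same data. These may overcome the barrier at $k\ge3$.

## Appendix A: Lower Bounds

### A.1 Preliminaries

Let $\mathbb Q$ be the law of the data when the labels are independent of the inputs. Let $\mathcal L_v$ be the likelihood ratio of direction $v$ against $\mathbb Q$. The Hermite expansion gives, as in [DPLB24],
$$\mathbb E_{\mathbb Q}[\mathcal L_v\mathcal L_{v'}]=K(\langle v,v'\rangle)^n,\qquad K(\rho)=1+\sum_{j\ge k}\lambda_j^2\rho^j.\tag{A.1}$$

If there is no square-integrable likelihood ratio, replace $x$ by $\vartheta x+\sqrt{1-\vartheta^2}\,x'$ for an independent Gaussian $x'$. This multiplies $\lambda_j$ by $\vartheta^j$. Then let $\vartheta\uparrow1$ at fixed $d$. Our bounds from (A.1) are uniform in $\vartheta$. They concern total variation distances and expected norms of posterior means, both of which are lower semicontinuous under convergence in law.

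If $\rho$ is the inner product of two independent uniform unit vectors in $\mathbb R^N$, then $\rho^2\sim\mathrm{Beta}(\frac12,\frac{N-1}2)$. Hence, for fixed $j\ge0$ and $\ell=o(N)$,
$$\mathbb E[\rho^{2j}(1-\rho^2)^{-\ell}]=(1+o(1))\,(2j-1)!!\,N^{-j}.\tag{A.2}$$

To prove Theorem 3.1, it suffices to show $\mathbb P(i\in J)\le M/d+o(1)$ for each $i$ in the support of $v$. Fix such an $i$ and put $\alpha=v_i$. Coordinates outside the support are called *null*. In all three cases $s\to\infty$.

### A.2 Proof of Theorem 3.1(a)

Let $I$ consist of $i$ and $\lfloor d/2\rfloor-1$ null coordinates, and let $N=d-|I|$. By equivariance, the joint law of the scores in $I$ is unchanged if $v$ is replaced by $\alpha e_i+\sqrt{1-\alpha^2}\,\xi$, where $\xi$ is a uniform unit vector supported outside $I$. Call the resulting law of the data $\mathbb P_\alpha$. We claim that $\mathrm{TV}(\mathbb P_\alpha,\mathbb P_0)\to0$.

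Suppose $k\ge2$. Two independent directions have overlap $\rho=\alpha^2+(1-\alpha^2)\rho'$, where $\rho'=\langle\xi,\xi'\rangle$. Since $1-|\rho|\ge(1-|\rho'|)/2$,
$$|K(\rho)|\le1+\frac{|\rho|^k}{1-|\rho|}\le1+C\,\frac{\alpha^{2k}+\rho'^2}{1-\rho'^2}\le(1+C\alpha^{2k})(1-\rho'^2)^{-C}.$$
By (A.1) and (A.2), $1+\chi^2(\mathbb P_\alpha\|\mathbb Q)\le e^{Cn/s^k}(1+o(1))\to1$. The same holds for $\mathbb P_0$, which proves the claim.

Suppose $k=1$. By data processing we may assume $y=z$. Let $X'$ hold the columns outside $I$, and put $G'=X'X'^\top/N$. Any $n$ coordinates of $\sqrt N\xi$ are within total variation $O(n/N)$ of $\mathcal N(0,I_n)$ [DF87]. So, given $X$, the label vector is within $o(1)$ of $\mathcal N(\alpha Xe_i,(1-\alpha^2)G')$. The Kullback–Leibler divergence of this law from $\mathcal N(0,G')$ is $O_P(n\alpha^2)=o_P(1)$. The claim follows again.

Under $\mathbb P_0$ the scores in $I$ are exchangeable. Hence the rank of $i$ within $I$ is uniform, up to $o(1)$ in total variation. If $i\in J$, fewer than $M$ of the $d-s$ null coordinates outrank $i$. The null coordinates are exchangeable, so by Chebyshev's inequality the fraction of $I$ that outranks $i$ is then at most $M/(d-s)+o_P(1)$. Thus $\mathbb P(i\in J)\le M/d+o(1)$. ∎

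### A.3 The Posterior under the Uniform Prior

In this subsection $v$ is uniform on the sphere, $k\ge2$, and $n\le d/\log^3d$.

**Lemma A.1.** *We have $\mathbb E\|\mathbb E[v\mid\mathcal D]\|\le C\sqrt n/d$. If $k\ge3$, then also $\mathbb E\|\mathbb E[vv^\top\mid\mathcal D]-I/d\|_F\le C\sqrt{n/d^3}$.*

*Proof.* For vector-valued $g$, Cauchy–Schwarz and (A.1) give
$$\mathbb E\|\mathbb E[g(v)\mid\mathcal D]\|=\mathbb E_{\mathbb Q}\|\mathbb E_v\,g(v)\mathcal L_v\|\le\big(\mathbb E\,\langle g(v),g(v')\rangle K(\rho)^n\big)^{1/2},$$
where $\rho=\langle v,v'\rangle$ is symmetric. We have $K(|\rho|)\le(1-\rho^2)^{-2}$, and the odd part of $K$ is at most $|\rho|^3/(1-\rho^2)$ in absolute value. So the odd part of $K^n$ is at most $n|\rho|^3(1-\rho^2)^{-2n}$. By (A.2), $\mathbb E[\rho K^n]\le Cn/d^2$.

If $k\ge3$, the even part of $K-1$ is at most $\rho^4/(1-\rho^2)$. Expanding to second order in the odd part shows that the even part of $K^n-1$ lies between $0$ and $(n\rho^4+n^2\rho^6)(1-\rho^2)^{-2n}$. Since $\mathbb E\rho^2=1/d$, we get $\mathbb E[(\rho^2-1/d)K^n]\le Cn/d^3$. ∎

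**Lemma A.2.** *Let $\nu\propto e^{z^\top Sz/2}\nu_0$, where $\nu_0$ is a product measure on $[-L,L]^n$ and $0\preceq S\preceq I/(2L^2)$. Then $\mathrm{Cov}_\nu(z)\preceq2L^2I$, and for symmetric $A$,*
$$\mathrm{Var}_\nu(z^\top Az)\le CL^2\,\mathbb E_\nu\|Az\|^2+CL^4\|A\|_F^2 .$$

*Proof.* Following [BB19], give $(z,g)$ the joint law proportional to $e^{-\|g\|^2/2+g^\top S^{1/2}z}\,\nu_0(dz)\,dg$. Then $z\sim\nu$. Given $g$, the coordinates of $z$ are independent, so $\mathrm{Cov}(z\mid g)\preceq L^2I$.

The negative log-density of $g$ has Hessian $I-S^{1/2}\mathrm{Cov}(z\mid g)S^{1/2}\succeq I/2$. For any $\varphi(z)$, the Brascamp–Lieb variance inequality gives
$$\mathrm{Var}(\mathbb E[\varphi\mid g])\le2\,\mathbb E\|S^{1/2}\mathrm{Cov}(z,\varphi\mid g)\|^2\le\mathbb E\,\mathrm{Var}(\varphi\mid g).$$
Hence $\mathrm{Var}_\nu\varphi\le2\,\mathbb E\,\mathrm{Var}(\varphi\mid g)$, which proves the first claim. Changing $z_\mu$ by $\delta$ changes $z^\top Az$ by $2\delta(Az)_\mu+\delta^2A_{\mu\mu}$. The Efron–Stein inequality given $g$ proves the second claim. ∎

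**Proposition A.3.** *With probability $1-o(1)$, the posterior of $v$ is within $d^{-10}$ in total variation of a law $\pi$ with*
$$\mathbb E_\pi vv^\top\preceq\frac{C\log d}dI .$$
*If $k\ge3$, then moreover $\mathbb E_\pi(v^\top Av)^2\le C\|A\|_F^2\log^2d/d^2$ for every traceless symmetric $A$.*

*Proof.* Write $z=Xv\in\mathbb R^n$ and $L=10\sqrt{\log d}$. Let $\pi$ be the posterior conditioned on $\|z\|_\infty\le L$. By Markov's inequality, Lemma A.1 and Wishart concentration, the following hold with probability $1-o(1)$:

- the conditioning removes mass at most $d^{-10}$;
- $\|G-I\|\le C\log^{-3/2}d$ and $\|\mathbb E_\pi v\|^2\le1/d$;
- if $k\ge3$, then $\|\mathbb E_\pi vv^\top-I/d\|_F\le1/d$.

Put $q=z^\top G^{-1}z/d$, which is $o(1)$ on $[-L,L]^n$. Given $X$ and $z$,
$$v=X^\dagger z+\sqrt{1-q}\;\xi,\tag{A.3}$$
where $\xi$ is a uniform unit vector in $\ker X$. Given $X$, the prior density of $z$ is proportional to $e^{f(q)}$, with $f(q)=\frac{d-n-2}2\log(1-q)$. The labels are independent given $z$. So under $\pi$, the law of $z$ is proportional to $e^{f(q)}$ times a product measure on $[-L,L]^n$.

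*Step 1: comparison with a quadratic interaction.* For $q_0\in[0,\frac12]$, let $\nu$ be the law obtained on replacing $f$ by its tangent at $q_0$. By continuity, we can choose $q_0$ so that $\mathbb E_\nu q=q_0$. After moving a multiple of $\|z\|^2$ into the product measure, $\nu$ has the form in Lemma A.2, with
$$S=\frac{2|f'(q_0)|}d\,(\|G^{-1}\|I-G^{-1}),\qquad\|S\|L^2=o(1).$$
The tangent exceeds $f$ by an amount between $0$ and $d(q-q_0)^2$. The $\nu$-mean of this excess is at most $d\,\mathrm{Var}_\nu q\le CL^4n/d=o(1)$. Jensen's inequality gives $d\pi/d\nu\le2$, so
$$\mathrm{Var}_\pi\varphi+(\mathbb E_\pi\varphi-\mathbb E_\nu\varphi)^2\le2\,\mathrm{Var}_\nu\varphi\qquad\text{for every }\varphi(z).$$
Also $\|\mathbb E_\pi z\|^2\le\|X\|^2/d\le2$. Taking $\varphi$ linear shows that $\mathbb E zz^\top\preceq CL^2I$ under both $\pi$ and $\nu$. Taking $\varphi$ quadratic then gives
$$\mathrm{Var}_\pi(z^\top A'z)\le CL^4\|A'\|_F^2\qquad\text{for symmetric }A'.\tag{A.4}$$

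*Step 2: return to $v$.* Since $\|X^\dagger\|^2\le2/d$, (A.3) gives the first claim. For the second, expand
$$v^\top Av=z^\top X^{\dagger\top}AX^\dagger z+2\sqrt{1-q}\;\xi^\top AX^\dagger z+(1-q)\,\xi^\top A\xi .$$
Each term has variance at most $CL^4\|A\|_F^2/d^2$. For the first term this is (A.4). The second has second moment at most $4\,\mathbb E_\pi\|AX^\dagger z\|^2/(d-n)$. In the third, $\xi^\top A\xi$ is independent of $q$, has variance at most $C\|A\|_F^2/d^2$, and has squared mean at most $C\|A\|_F^2/d$, while $\mathrm{Var}_\pi q\le CL^4n/d^2$.

Finally, if $k\ge3$ and $\operatorname{tr}A=0$, then $|\mathbb E_\pi v^\top Av|\le\|A\|_F/d$. ∎

### A.4 Proof of Theorem 3.1(b) and (c)

Let $A$ be the traceless part of $W^\top W$, scaled so that $\|A\|_F=1$. Magnitude pruning ranks its diagonal entries. If the traceless part vanishes, the mask is uniform, and we may replace $W$ by one independent Gaussian row.

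We have $\|A\|_*\le\sqrt{8m}$. For $m>d/2$ this follows from $\|A\|_*\le\sqrt d$. For $m\le d/2$, the unscaled traceless part has nuclear norm at most $2\|W\|_F^2$ and squared Frobenius norm at least $(\frac1m-\frac1d)\|W\|_F^4$.

By equivariance, the law of $(v^\top Av,\|Av\|)$ does not depend on $v$. We may therefore compute it under the uniform prior, where $A$ and $v$ are independent given $\mathcal D$. Proposition A.3 gives
$$d\|Av\|^2=O_P(\log d),\qquad d\,|v^\top Av|\le d\,v^\top|A|v=O_P(\sqrt m\log d).$$
For $k\ge3$ it also gives $d\,|v^\top Av|=O_P(\log d)$. In both (b) and (c), therefore,
$$d\,|v^\top Av|+d\|Av\|^2=o_P(s).\tag{A.5}$$

Return to the sparse $v$, and write $e_i=\alpha v+\sqrt{1-\alpha^2}\,\tilde e$. The vector $\tilde e$ and the null basis vectors form an orthonormal family in $v^\perp$. The law of $A$ is invariant under orthogonal maps fixing $v$, so we may treat this family as uniformly random and independent of $A$.

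Let $A_\perp$ be the compression of $A$ to $v^\perp$. Then $|\operatorname{tr}A_\perp|\le1$, and $\|A_\perp\|_F^2\ge1-2\|Av\|^2=1-o_P(1)$. Thus $\tilde S=\tilde e^\top A\tilde e$ is $O_P(1/d)$, and $v^\top A\tilde e=O_P(\|Av\|/\sqrt d)$. By (A.5),
$$A_{ii}-\tilde S=\alpha^2(v^\top Av-\tilde S)+2\alpha\sqrt{1-\alpha^2}\;v^\top A\tilde e=o_P(1/d).$$

For a null coordinate $j$, put $p_\pm=(e_j\pm\tilde e)/\sqrt2$. Then $A_{jj}-\tilde S=2p_+^\top A_\perp p_-$. Given $p_+$, this is a coordinate of a uniform unit vector in $\mathbb R^{d-2}$, multiplied by
$$2\big(\|A_\perp p_+\|^2-(p_+^\top A_\perp p_+)^2\big)^{1/2}.$$
The subtracted term is $O_P(d^{-2})$. For a standard Gaussian $g$, the Chernoff bound gives $\mathbb P(\|A_\perp g\|^2\le\delta\|A_\perp\|_F^2)\le\sqrt{e\delta}$. It follows that $|A_{jj}-\tilde S|^{-1}=O_P(d)$.

So in expectation only $o(d)$ null scores lie between $A_{ii}$ and $\tilde S$. By exchangeability, the rank of $\tilde S$ among the null scores is uniform. Hence $\mathbb P(i\in J)\le M/d+o(1)$. ∎

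### A.5 The Dense Network

We recall the standard argument. An equivariant predictor has the same expected risk for every $v$. Take $v$ uniform and reveal $Xv$. For two posterior draws, (A.3) gives $\mathbb E|\langle v,v'\rangle|\le n/d+(d-n)^{-1/2}$. By the Hermite expansion of $\mathbb E[y\mid z]$, the Bayes predictor explains at most this fraction of $\mathrm{Var}(y)$.

## Appendix B: Guarantee for Algorithm 1

### B.1 Auxiliary Results

For a symmetric matrix $E$, let
$$\|E\|_{(M)}=\max_{|I|\le2M}\max\Big\{\|E_{I\times I}\|,\ \sum_{i\in I}|E_{ii}|\Big\}.$$
Put $P=I-VV^\top$. For symmetric $A$, define $c(A)=\operatorname{tr}(PAP)/(d-r)$ and $\Gamma(A)=V^\top AV-c(A)I_r$.

**Lemma B.1.** *Suppose the law of $A$ is invariant under conjugation by orthogonal matrices fixing $V$. With probability $1-o(1)$,*
$$\|A-c(A)I-V\Gamma(A)V^\top\|_{(M)}\le C\frac{M\log d}d\|A\|_F+C\sqrt{\frac{M\log d}d}\,\|V^\top A\|_F .$$

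*Proof.* The matrix on the left is $A_0+VA_1+A_1^\top V^\top$, where $A_0=PAP-c(A)P$ is traceless and $A_1=V^\top AP$. Conjugate by an independent Haar rotation of the complement of $V$. This does not change the law.

The Hanson–Wright inequality, polarization and a union bound show that every entry of $A_0$ is at most $C\|A_0\|_F\log d/d$ in absolute value. They also show that every column of $A_1$ has norm at most $C\|A_1\|_F\sqrt{\log d/d}$. Sum over at most $2M$ indices, using Cauchy–Schwarz and $\|V\|_F^2=r$ for the cross terms. ∎

**Lemma B.2.** *Suppose $W^\top W=cI+\gamma(Q+E)$, where $\gamma>0$, $Q\succeq0$, $\operatorname{tr}Q=1$ and $\mathrm{col}(Q)\subseteq\mathrm{col}(V)$. Let $\delta=\|E\|_{(M)}+\mathrm{tail}_M(V)$. Then*
$$\sum_{i\notin J}Q_{ii}\le\delta,\qquad\mathrm{dist}(\hat v,\mathrm{col}(Q))\le6r\sqrt\delta .$$

*Proof.* Compare the total score of $J$ with that of a set attaining $\mathrm{tail}_M(V)$, and use $Q_{ii}\le\|V_{i*}\|^2$. This gives the first bound. It implies $\|Q-Q_{J\times J}\|\le2\sqrt\delta$, where blocks are padded with zeros.

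We may assume $6r\sqrt\delta\le1$. Then $(Q+E)_{J\times J}=Q+E'$ with $\|E'\|\le3\sqrt\delta$. The vector $\hat v$ is a top eigenvector of this matrix, with eigenvalue $\hat\lambda\ge1/r-3\sqrt\delta\ge1/(2r)$. Now use $\hat v=(Q\hat v+E'\hat v)/\hat\lambda$. ∎

### B.2 Decoupling the Samples

To cover filtered data, we let the law of $(z,y)$ depend on $d$ in the rest of this appendix. We assume only that $Px$ is standard Gaussian on $\mathrm{col}(P)$ and independent of $(z,y)$, and that $\mathbb P(|y|+\|z\|>t)\le Ce^{-t^c}$.

Fix $\eta,T,B$. We write $L$ for powers of $\log d$ whose exponents do not depend on the constant $C$ in $(\star_k)$. Put $\delta^2=n/d+1/m$, so that $L\delta\to0$ when that constant is large. With probability $1-o(1)$,
$$\max_\mu(|y_\mu|+\|z_\mu\|)\le L,\qquad\|G-I\|\le L\delta.\tag{B.1}$$

Let $H^t=W^{(t)}X^\top$, and let $\varrho^t\in\mathbb R^n$ be the residuals $y_\mu-\hat y(x_\mu;W^{(t)})$. Gradient descent reads
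$$H^{t+1}=H^t+\eta\,\Phi^tG,\qquad\Phi^t_{j\mu}=a_j\phi'(H^t_{j\mu}+b_j)\varrho^t_\mu .$$
Here $H^0=\Xi G^{1/2}$, where $\Xi$ is a standard Gaussian matrix independent of the data.

For one sample with label $y$, define $h_t=h_t(y,\xi,a,b)$ by $h_0=\xi\sim\mathcal N(0,1)$ and
$$h_{t+1}=h_t+\eta\,a\phi'(h_t+b)\bar\varrho_t(y),\qquad\bar\varrho_t(y)=y-\mathbb E_{\xi,a,b}[a\phi(h_t+b)].\tag{B.2}$$
By induction, $|h_t-\xi|+|\bar\varrho_t(y)|\le C|y|$ for $t\le T$.

Set $\bar H^t_{j\mu}=h_t(y_\mu,\Xi_{j\mu},a_j,b_j)$ and $\bar\varrho^t_\mu=\bar\varrho_t(y_\mu)$. Define $\bar\Phi^t$ from these as above. We write $H=H^T$ and $\bar H=\bar H^T$ for the final iterates.

**Lemma B.3.** *Condition on data satisfying (B.1). For both networks and all $t\le T$,*
$$\mathbb E\|H^t-\bar H^t\|_F^2+m\,\mathbb E\|\varrho^t-\bar\varrho^t\|^2\le L\delta^2mn.\tag{B.3}$$
*For $\mathsf N_2$ and every $u\in\mathbb R^n$,*
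$$\mathbb E\|Hu\|^2\le Lm\|u\|^2,\qquad\mathbb E\|(H-\bar H)u\|^2\le L\delta^2mn\|u\|_\infty^2,\qquad\mathbb E\|HH^\top\|_F^2\le Lmn(m+n).\tag{B.4}$$

*Proof.* At $t=0$, $\mathbb E\|\Xi(G^{1/2}-I)\|_F^2\le L\delta^2mn$. The rows of $\bar H^t$ are i.i.d. and $\phi$ is Lipschitz, so
$$\mathbb E\|\varrho^t-\bar\varrho^t\|^2\le\frac{Ln}m+\frac Cm\,\mathbb E\|H^t-\bar H^t\|_F^2 .$$
Since $\phi'$ is bounded and Lipschitz,
$$\|\Phi^t-\bar\Phi^t\|_F\le C\sqrt m\,\|\varrho^t-\bar\varrho^t\|+L\|H^t-\bar H^t\|_F .$$
The increment of $H^t-\bar H^t$ is $\eta(\Phi^t-\bar\Phi^t)G+\eta\bar\Phi^t(G-I)$. Induction gives (B.3).

Now consider $\mathsf N_2$, where $|\varrho^t_\mu|\le|y_\mu|+2B\le L$ always. Differentiate the dynamics with respect to the row $\Xi_j$ in a unit direction, and denote derivatives by dots. We have $\|\dot\varrho^t\|\le C\|\dot H^t\|_F/\sqrt m$, and so $\|\dot H^t\|_F\le L$ by induction. In row $j$,
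$$\dot H^{t+1}_j=(I+\eta D^t_j)\dot H^t_j+O(L\delta),\qquad D^t_j=\mathrm{diag}_\mu\big(a_j\phi''(H^t_{j\mu})\varrho^t_\mu\big).$$
Thus $\partial H_j/\partial\Xi_j$ is within $L\delta$ of $\prod_{t<T}(I+\eta D^t_j)$ in operator norm. Similarly, $\partial\bar H_j/\partial\Xi_j=\prod_{t<T}(I+\eta\bar D^t_j)$, where $\bar D^t_j$ uses the barred variables. Since $\phi'''$ is bounded, (B.3) gives
$$\sum_j\mathbb E\|D^t_j-\bar D^t_j\|_F^2\le L\delta^2mn .$$

Because $\phi$ is even, negating $\Xi_j$ negates row $j$ of $H$ and of $\bar H$, and leaves the other rows unchanged. Hence
$$\langle H_j,u\rangle,\qquad\langle H_j-\bar H_j,u\rangle,\qquad\langle H_j,H_l\rangle\quad(l\ne j)$$
all have mean zero in $\Xi_j$. Their gradients in $\Xi_j$ have norms at most
$$L\|u\|,\qquad L\delta\|u\|+L\|u\|_\infty\sum_t\|D^t_j-\bar D^t_j\|_F,\qquad L(\|H_j\|+\|H_l\|),$$
respectively. Apply the Gaussian Poincaré inequality and sum over rows. Together with $\mathbb E\|H_j\|^4\le Ln^2$, this proves (B.4). ∎

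### B.3 The Trained Weights

Define $\beta(a,b)=\mathbb E_{z,y,\xi}[h_Tz]$ and $\psi(y)=\mathbb E_{\xi,a,b}[h_T^2]$, and set
$$\Gamma_1=\mathbb E_{a,b}[\beta\beta^\top],\qquad\Gamma_2=\mathbb E[(\psi(y)-\omega)(zz^\top-I_r)].$$

**Proposition B.4.** *Let $\gamma=mn^{3-k}/d^2$. Under $(\star_k)$ with $C$ large, the trained network $\mathsf N_k$ satisfies*
$$W^\top W=cI+\gamma(V\Gamma_kV^\top+E),\qquad\|E\|_{(M)}=o_P(1),$$
*for a random scalar $c$.*

*Proof.* Write $W=\bar W+\omega N$, where $\bar W=HG^{-1}X/d$ and $N=W^{\rm init}(I-\Pi)$. Then
$$W^\top W=\bar W^\top\bar W+\omega\frac md(I-\Pi)+\omega\Delta,\qquad\Delta=N^\top N-\frac md(I-\Pi)+\bar W^\top N+N^\top\bar W .$$
We apply Lemma B.1 to each of $\bar W^\top\bar W$, $\frac md\Pi$ and $\Delta$.

*The learned part.* Let $A=\bar W^\top\bar W$ and $Z=XV$. Then
$$\bar WV=\frac{HG^{-1}Z}d,\qquad\operatorname{tr}A=(1+o(1))\frac{\|H\|_F^2}d,$$
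$$\|A\|_F\le\frac{2\|HH^\top\|_F}d,\qquad\|V^\top A\|_F^2\le\|\bar WV\|_F^2\,\|A\|_F .$$
By (B.3) and the law of large numbers, $\|H\|_F^2=mn(\mathbb E\psi+o_P(1))$.

For $\mathsf N_1$, (B.3) gives $\|HG^{-1}Z-\bar HZ\|_F=o_P(n\sqrt m)$. Row $j$ of $\bar HZ/n$ is within $O(n^{-1/2})$ of $\beta(a_j,b_j)$ in $L^2$. So $V^\top AV=\gamma(\Gamma_1+o_P(1))$. Both $c(A)$ and $\|A\|_F/d$ are $O_P(\gamma/n)$.

For $\mathsf N_2$, the first two bounds in (B.4) give $\|HG^{-1}Z-\bar HZ\|_F=o_P(\sqrt{mn})$. Given the data, the rows of $\bar H$ are independent, with mean zero and covariance $\mathrm{diag}(\psi(y_\mu))$. Given also $a_j$, the entries of row $j$ are independent and centered, with fourth moments at most $L$. Chebyshev's inequality gives
$$V^\top AV=\gamma(\mathbb E[\psi(y)zz^\top]+o_P(1)),\qquad c(A)=\gamma(\mathbb E\psi+o_P(1)).$$
The third bound in (B.4) gives $\|A\|_F/d=O_P(\gamma L\sqrt{1/n+1/m})$.

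In both cases $\|\bar WV\|_F^2=O_P(\gamma)$ and $M\log d\,\|A\|_F/d=o_P(\gamma)$. So the error in Lemma B.1 is $o_P(\gamma)$. This finishes the case $\omega=0$.

*The projection.* We have $\|\Pi\|_F^2=n$ and $V^\top\Pi V=Z^\top G^{-1}Z/d$. Hence
$$\Gamma\Big(\frac md\Pi\Big)=\frac{mn}{d^2}\big(\mathbb E[zz^\top]-I_r+o_P(1)\big).$$
This is negligible for $k=1$, and it accounts for the term $-\omega$ in $\Gamma_2$. The error in Lemma B.1 is $O_P(Mm\sqrt n\log d/d^2)=o_P(\gamma)$.

*The remainder.* Given the data and $\bar W$, the rows of $N$ are independent $\mathcal N(0,(I-\Pi)/d)$. For unit vectors $p,p'$, the conditional second moment of $p^\top\Delta p'$ is therefore at most
$$C\big(m/d^2+\|\bar Wp\|^2/d+\|\bar Wp'\|^2/d\big).$$
Sum over a basis that extends $V$, and use $\|\bar W\|_F^2=O_P(m)$. This gives
$$\|\Delta\|_F^2=O_P(m),\qquad\|V^\top\Delta\|_F^2=O_P(m/d+\gamma),\qquad\|\Gamma(\Delta)\|_F^2=O_P(m/d^2+\gamma/d).$$
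For $\omega=1$, condition $(\star_k)$ gives $M\sqrt m\log d/d=o(\gamma)$. So $\Gamma(\Delta)$ and the error in Lemma B.1 are both $o_P(\gamma)$. ∎

## Appendix C: Feature Learning

### C.1 The Single-Sample Flow

From now on $t$ denotes continuous time, and $T=\lceil t/\eta\rceil$. Recursion (B.2) is an Euler scheme for the displacement $h-\xi$, viewed as a bounded function of $(\xi,a,b)$. Its vector field is locally Lipschitz and grows at most linearly.

As $\eta\to0$, the iterate $h_T$ therefore converges to the flow $h(t)$, and $|h_T-\xi|\le C(t)|y|$ uniformly in $\eta$. By dominated convergence, $\Gamma_1$ converges, and $\psi$ and $\bar\varrho_T$ converge in $L^2$. We may thus study the flow and then take $\eta$ to be a small constant.

Let $\tau(t,y)$ be the time integral of the residual, and let $\Lambda'=1/\phi'$. The flow is
$$\Lambda(h(t)+b)=\Lambda(\xi+b)+a\tau,\qquad\partial_t\tau=y-F(\tau),$$
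where $F(\tau)=\mathbb E[a\phi(h+b)]$. We have $F(0)=0$ and $F'=\mathbb E[a^2\phi'(h+b)^2]>0$. So $\tau(t,\cdot)$ is strictly increasing for $t>0$, and $|\tau|\le t|y|$.

The range of $F$ is $\mathbb R$ for $\mathsf N_1$ and $(-B,B)$ for $\mathsf N_2$. As $t\to\infty$, the absolute residual decreases to $0$ for $\mathsf N_1$ and to $(|y|-B)_+$ for $\mathsf N_2$.

**Lemma C.1.** *For $\mathsf N_1$ with $r=k=1$, the flow has $\Gamma_1>0$ at every $t>0$.*

*Proof.* Here $\Lambda(u)=u-e^{-u}$ is a bijection of $\mathbb R$ with a 1-Lipschitz inverse. Since $\mathbb E\zeta_1=0$, the function
$$g(u)=\mathbb E\big[\zeta_1(y)\,\Lambda^{-1}(\Lambda(u)+\tau(t,y))\big]$$
is bounded and continuous, and $\beta(1,b)=\mathbb E_\xi\,g(\xi+b)$.

Suppose $\Gamma_1=0$. Gaussian convolution is injective, so $g=0$. Let $\nu$ be the image of the signed measure $\zeta_1\,d\mathbb P_y$ under $\tau(t,\cdot)$. Then $\int\Lambda^{-1}(u+\tau)\,\nu(d\tau)=0$ for all $u$. Differentiating twice gives the same identity for $\kappa=(\Lambda^{-1})''=(\phi''\phi')\circ\Lambda^{-1}$.

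The function $\kappa$ is a probability density with $\kappa(u)\le e^{-u}$. Its Fourier transform is thus the continuous boundary value of a nonzero analytic function on a strip, and it vanishes on no interval. Hence $\nu=0$. Since $\tau(t,\cdot)$ is injective, $\zeta_1=0$. This contradicts $k=1$. ∎

**Lemma C.2.** *For $\mathsf N_2$, as $t\to\infty$, the flow satisfies $\psi/(2\sqrt{Bt})\to w_B$ in $L^2$, where $w_B(y)=\sqrt{(|y|-B)_+}$.*

*Proof.* Here $\Lambda(h)=\frac12\log|h|+\frac12h^2+\frac18h^4$, and $|\tau|/t\to(|y|-B)_+$. If $ay\le0$, then $|h(t)|\le|\xi|$. If $ay>0$, then $h(t)^4/t\to16B(|y|-B)_+$. Averaging over the sign of $a$ gives the pointwise limit. The bound $h(t)^4\le1+8\Lambda(\xi)_++16Bt|y|$ allows dominated convergence. ∎

Long training thus puts most of the weight on the samples that the network cannot fit. For polynomial models, these samples have large relevant coordinates.

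**Lemma C.3.** *Consider a polynomial model and $R\ge1$. For a proper subspace $S\subset\mathbb R^r$, write $z=z_S+z'$ with $z_S\in S$ and $z'\perp S$. Put*
$$N_0=\mathbb E[w_B(y)\mathbf 1_{\|z_S\|\le1}],\qquad N_1=\mathbb E[w_B(y)\|z'\|^2\mathbf 1_{\|z_S\|\le1}].$$
*There are arbitrarily large $B$ such that $N_1\ge RN_0$ for all $S$, and $\inf_SN_0>0$.*

*Proof.* Let $p_K=\inf_S\mathbb P(|\sigma^*(z)|>K,\ \|z_S\|<1)$. For each $S$, the polynomial is nonconstant on some line orthogonal to $S$ inside $\{\|z_S\|<1\}$. So the probability is positive. It is lower semicontinuous in $S$, and the set of proper subspaces is compact. Hence $p_K>0$.

Let $g(u)=\mathbb E\sqrt{(\epsilon-u)_+}$. By symmetry of the noise,
$$g(B-|\sigma^*(z)|)\le\mathbb E[w_B(y)\mid z]\le2g(B-|\sigma^*(z)|).$$
Let $K_0$ be the maximum of $|\sigma^*|$ on $\{\|z\|^2\le2R+1\}$. The region $\|z'\|^2\le2R$ contributes at most $2g(B-K_0)$ to $N_0$, while $N_0\ge p_{K_0+1}\,g(B-K_0-1)$.

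Since $g$ decays faster than every exponential, there are arbitrarily large $B$ with
$$g(B-K_0)\le\tfrac14\,p_{K_0+1}\,g(B-K_0-1).$$
For such $B$, at least half of $N_0$ comes from $\|z'\|^2>2R$, and so $N_1\ge RN_0$. Finally, $N_0\ge p_{B+1}\,g(-1)\ge p_{B+1}/2$. ∎

### C.2 Proof of Theorem 5.1

By Proposition B.4 and Lemma B.2 with $Q=vv^\top$, recovery follows once $\Gamma_k>0$.

In case (i), this is Lemma C.1.

In case (ii), Lemma C.3 with $S=\{0\}$ and $R=2$ gives $\mathbb E[w_B(y)(z^2-1)]>0$ for arbitrarily large $B$. Lemma C.2 then gives $\Gamma_2>0$ for all large $t$.

In case (iii), take $B=1$. Then $\psi(0)=1$, while $\tau(t,1)\to\infty$ and so $\psi(1)\to\infty$. Hence $\Gamma_2=\sqrt2\,(\psi(1)-\psi(0))\,\mathbb E(\zeta_2)_+>0$ for all large $t$.

By (B.3), $R_n(W)\to\frac12\mathbb E\bar\varrho_T(y)^2$ in probability. By Section C.1, this limit is below $\varepsilon$ if we first take $B$ large in case (ii), then $t$ large, and then $\eta$ small. ∎

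### C.3 Proof of Theorem 5.2

We first analyze one round.

**Claim.** *For each $\varepsilon'>0$ there are $\delta'>0$ and $\eta,T,B$ with the following property. Suppose $\|U-U_0\|_F\le\delta'$, where $U_0$ has fewer than $r$ orthonormal columns, all in $\mathrm{col}(V)$. Then with probability $1-o(1)$, the next output $\hat v$ is within $\varepsilon'$ of a unit vector in $\mathrm{col}(V)\cap\mathrm{col}(U_0)^\perp$.*

Let $\mathcal F=\{\|U^\top x\|\le1\}$ and $\mathcal F_0=\{\|U_0^\top x\|\le1\}$. Then $\mathbb P(\mathcal F)\ge c(r)>0$, so the round uses $O(n)$ samples with probability $1-o(1)$. Also $\mathbb P(\mathcal F\triangle\mathcal F_0)\to0$ as $\delta'\to0$, uniformly in $d$, $U$ and $U_0$.

Apply Proposition B.4 to the filtered data, with $V$ replaced by an orthonormal basis of $\mathrm{col}(V,U)$. The proposition holds along arbitrary sequences, so it is uniform in $U$. It gives
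$$W^\top W=cI+\gamma(\Sigma+E),\qquad\Sigma=\mathbb E[(\psi(y)-\omega)(xx^\top-I)\mid\mathcal F],\qquad\|E\|_{(M)}=o_P(1).$$

Fix a large $R$, and take $B$ from Lemma C.3. With $S=\mathrm{col}(V^\top U_0)$, set
$$\Sigma_0=\mathbb E[w_B(y)\mathbf 1_{\mathcal F_0}(xx^\top-I)],\qquad Q=\frac1{N_1}V\,\mathbb E[w_B(y)\mathbf 1_{\mathcal F_0}z'z'^\top]\,V^\top .$$
Then $Q\succeq0$, $\operatorname{tr}Q=1$, and $\mathrm{col}(Q)\subseteq\mathrm{col}(V)\cap\mathrm{col}(U_0)^\perp$. On $\mathcal F_0$ we have $\|zz^\top-I_r-z'z'^\top\|\le1+2\|z'\|$. So
$$\|\Sigma_0/N_1-Q\|\le\frac{N_0+2\sqrt{N_0N_1}}{N_1}\le\frac3{\sqrt R}.$$
By Cauchy–Schwarz,
$$\Big\|\frac{\mathbb P(\mathcal F)}{2\sqrt{Bt}}\Sigma-\Sigma_0\Big\|\le\sqrt2\,\Big\|\frac{\psi-\omega}{2\sqrt{Bt}}\mathbf 1_{\mathcal F}-w_B\mathbf 1_{\mathcal F_0}\Big\|_{L^2}.$$
By Lemma C.2, the right side is at most $\inf_SN_1/\sqrt R$ if we take $t$ large, and then $\eta$ and $\delta'$ small.

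The matrices $\Sigma$, $\Sigma_0$ and $Q$ have range in $\mathrm{col}(V,U)$, which has dimension at most $2r$. For symmetric matrices with that range, $\|\cdot\|_{(M)}\le2r\|\cdot\|$. Therefore
$$W^\top W=cI+\gamma'(Q+E'),\qquad\gamma'>0,\qquad\|E'\|_{(M)}\le8r/\sqrt R+o_P(1).$$
For $R$ large, Lemma B.2 proves the claim.

We now choose the tolerances backwards. Put $\delta_r=\varepsilon$. For $\ell=r,\dots,1$, apply the claim with $\varepsilon'=\delta_\ell/2$. This fixes $(\eta_\ell,T_\ell,B_\ell)$ and a value $\delta'$, and we set $\delta_{\ell-1}=\min(\delta',\delta_\ell/2)$.

Each round uses fresh data. By induction, with probability $1-o(1)$, the matrix $U$ after round $\ell$ is within $\delta_\ell$ of a matrix with $\ell$ orthonormal columns in $\mathrm{col}(V)$. The case $\ell=r$ is the theorem. ∎
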